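\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\title{Amplitude ceilings in quantum Fourier models without dilations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum model that uploads its input into a product state can give only small amplitudes to its highest frequencies. Sulimov and Lehmann found the exact
ceiling for one upload on $m$ qubits, which equals $2^{-m}$ at the top frequency, and a bound for any number of uploads. We prove both in full from one fact:
a readout of norm at most one has its expectation in $[-1,1]$ on every input state. The single-upload ceiling follows by applying this to the eigenvectors
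of one matrix, and the re-uploading bound by applying it to the sum and difference of two truncations of the encoded state. The proofs use no adjoint
channel, H\"older inequality, dilation or counter register. They also show that a unitary circuit with a one-qubit readout attains the single-upload
ceiling at every non-zero frequency, and they recover a recently reported closed form for the upper part of the re-uploading spectrum.
\end{abstract}

\section{Introduction}
When a scalar $x$ enters a quantum circuit through Pauli rotations, the output is a finite Fourier series $f(x)=\sum_kc_ke^{ikx}$~\cite{schuld}. A frequency
is useful only if its coefficient can be made large. The amplitude ceiling of Sulimov and Lehmann~\cite[Theorem~2]{sl} gives the largest possible $|c_k|$
after a single upload, over all channels and readouts, and the same paper bounds the coefficients near the top of a re-uploading spectrum. Both proofs
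transform the circuit. The first takes the adjoint of the channel, applies H\"older's inequality and realises the optimiser by dilating a POVM. The second
dilates every intermediate channel and attaches a register that counts the branches of each path.

Here we leave the circuit as it is and change its input. A Fourier coefficient is a linear combination of the outputs that the same circuit would give on
suitable test states, and each of these outputs lies in $[-1,1]$. With the right test states this proves the amplitude ceiling, which is our main subject,
and the re-uploading bound, under the original hypotheses and with the original constants. The other theorem of~\cite{sl}, a time-reversal selection rule,
follows by substituting its hypotheses into the definition of $f$. We include it for completeness and do not simplify it.

Several ingredients have a history. Measuring a Hermitian matrix in its eigenbasis and reporting the sign of the eigenvalue is Helstrom's optimal
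test~\cite{helstrom}, and the same sign matrix is the optimiser in~\cite{sl}. The observation that only the tails of the first upload matter is also
from~\cite{sl}; we obtain it from the usual degree count~\cite{schuld} without following paths. Marvian and Spekkens studied the Fourier components of a
rotated state and their trace norms as modes of asymmetry~\cite{marvian}, and Oh et al.\ derived the top-frequency cap for product states in a family of
unitary circuits~\cite{oh}. Senge's LAIF report announces exact re-uploading ceilings as the values of a concave program, with a closed form near the top
of the spectrum~\cite[Sec.~10.30.20]{laif}. We rederive that closed form and claim no priority for it. Results for random
circuits~\cite{barthe,mhiri} concern typical coefficients, whereas all bounds below hold for every circuit.

\section{Results}
\subsection{The circuit enters through one inequality}
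Let $R_Y(x)=e^{-ixY/2}$ and $|\psi(x)\rangle=(R_Y(x)|0\rangle)^{\otimes m}$. Collect everything that follows this upload, including ancillas, noise and
measurements averaged over their outcomes, into a CPTP map $\Phi$, and let $O$ be a Hermitian readout with $\|O\|\le1$. For a matrix $X$ and a vector $v$
on the $m$ qubits, put
\[
F(X)=\Tr[O\,\Phi(X)],\qquad F[v]=F(\kb vv),
\]
so that $f(x)=F[\psi(x)]$. For a unit vector, $F[v]$ is an average of eigenvalues of $O$. Hence
\begin{equation}\label{eq:basic}
-\|v\|^2\le F[v]\le\|v\|^2\qquad\text{for every }v .
\end{equation}
The map $F$ is linear and real on Hermitian matrices, so $F(X^\dagger)=\overline{F(X)}$.

\subsection{The exact ceiling from test states}
\begin{theorem}[Amplitude ceiling~\cite{sl}]\label{thm:ceiling}
Define $M_k$ by $\kb{\psi(x)}{\psi(x)}=\sum_kM_ke^{ikx}$, and set $B_\varphi=\tfrac12(e^{i\varphi}M_k+e^{-i\varphi}M_k^\dagger)$. For every integer $k$,
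the maximum of $|c_k|$ over all $\Phi$ and $O$ as above exists and equals
\[
c^*(m,k)=\max_\varphi\|B_\varphi\|_1 .
\]
At the top frequency, $c^*(m,m)=2^{-m}$.
\end{theorem}
Here $\|B_\varphi\|_1$ is the sum of the absolute eigenvalues, and the proof uses nothing about the trace norm beyond this definition (Methods). The test
states are the eigenvectors of $B_\varphi$. They are orthogonal, so the readout alone can assign them any values in $[-1,1]$, and there is no channel to
construct. For $k=m$ only two of them count, a pair of GHZ states in the $Y$ basis.

\paragraph{No phase search and no ancilla.} For $k\ne0$ slightly more is true. All the $B_\varphi$ are unitarily equivalent, so $c^*(m,k)=\|B_0\|_1$.
Moreover, the ceiling is attained by a unitary on the $m$ encoded qubits followed by a measurement of $Z$ on the first one (Methods).

\subsection{Re-uploading from the same inequality}
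Now apply the layer $R_Y(x)^{\otimes m}$ a total of $L$ times, starting from $|0\rangle^{\otimes m}$. Each layer is followed by an arbitrary
$x$-independent channel, which may act on ancillas kept between layers.
\begin{theorem}[Re-uploading ceiling~\cite{sl}]\label{thm:reup}
For all $L\ge1$ and $d\ge0$,
\[
|c_{mL-d}|\le T(m,d)=2^{-m}\sum_{j\le d}\binom mj .
\]
For $d=0$ the bound is attained at every $L$.
\end{theorem}
The later uploads supply a frequency of at most $m(L-1)$, so the first upload must supply at least $m-d$. We may therefore truncate the ket and the bra
of the encoded state to opposite tails, each of squared norm $T(m,d)$, without changing the coefficient. The test states are the sum and the difference
of the two tails, with a suitable relative phase.

\paragraph{The sharp constant.} Using $d+1$ pairs of tails in place of one gives, for $0\le d<m$ and every $L$,
\begin{equation}\label{eq:sharp}
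|c_{mL-d}|\le S(m,d)=2^{-m}\sum_{s=0}^d\sqrt{\binom ms\binom m{d-s}} .
\end{equation}
When $2d<m$ this is attained at every $L$, which is the closed form reported in~\cite{laif}. In that range $c^*(m,m-d)=S(m,d)$, in agreement with the
numerical values in~\cite{sl} (Table~\ref{tab:values}). The proofs of Theorems~\ref{thm:ceiling} and~\ref{thm:reup} do not depend on this refinement.

\begin{table}[h]\centering
\caption{The two re-uploading bounds and the single-upload ceiling. The last row is taken from~\cite[Table~1]{sl}. Only the last column has $2d\ge m$.}\label{tab:values}
\begin{tabular}{lccccc}\toprule
$(m,d)$ & $(4,1)$ & $(6,2)$ & $(8,3)$ & $(12,4)$ & $(4,2)$\\\midrule
$T(m,d)$ & 0.313 & 0.344 & 0.363 & 0.194 & 0.688\\
$S(m,d)$ & 0.250 & 0.215 & 0.175 & 0.052 & 0.556\\
$c^*(m,m-d)$ & 0.250 & 0.215 & 0.175 & 0.052 & 0.467\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
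The ceilings are properties of the encoded state, and a proof of them need not look inside the circuit that follows it. Table~\ref{tab:tools} lists the
tools that this removes. For a single upload we use only linearity and~\eqref{eq:basic}. For re-uploading we also use the degree in $x$ of the rest of the
circuit, but not its division into layers. Theorem~\ref{thm:reup} and~\eqref{eq:sharp} therefore hold for the coefficient $c_{D+m-d}$ whenever the first
upload is followed by any process of degree at most $D$.

\begin{table}[h]\centering\small
\caption{What each step uses.}\label{tab:tools}
\begin{tabular}{l>{\raggedright\arraybackslash}p{5.8cm}>{\raggedright\arraybackslash}p{5cm}}\toprule
Step & in~\cite{sl} & here\\\midrule
Upper bound & adjoint channel; contractivity of positive unital maps; H\"older's inequality & \eqref{eq:basic} on eigenvectors\\
Attainment & sign matrix; two-outcome POVM; its dilation & sign matrix as the readout\\
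Re-uploading & path expansion; Stinespring dilations; counter register; weights of its components; Cauchy--Schwarz & degree count; \eqref{eq:basic} on two vectors\\\bottomrule
\end{tabular}
\end{table}

The test states also make one step explicit. In~\cite{sl} the value $c^*(m,m)$ is read off from $\|M_m\|_1$. But $M_m$ is not Hermitian, and in general
$\|M_k\|_1\ne c^*(m,k)$: for $m=2$ and $k=1$ the two are $1/\sqrt2$ and $1/2$. They agree at $k=m$ because the ket and the bra of $M_m$ are orthogonal.

The gain is not the same in every part. The original proof of Theorem~\ref{thm:ceiling} is already a few lines long, and ours rests on the same duality
between the trace norm and bounded observables. It saves prerequisites and the construction of a channel, and little length. The larger saving is in
Theorem~\ref{thm:reup}, which no longer needs a method of its own. We have not seen the proof behind~\cite{laif} and make no comparison with it, and we do
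not determine the exact re-uploading ceiling for $2d\ge m$.

\section{Methods}
\subsection*{The encoded state}
Let $y_0,y_1=(|0\rangle\pm i|1\rangle)/\sqrt2$ be the eigenvectors of $Y$. Then $R_Y(x)|0\rangle=e^{-ix/2}(y_0+e^{ix}y_1)/\sqrt2$. Let $e_j$ be the
normalised sum of the $m$-fold tensor products with exactly $j$ factors $y_1$ and $m-j$ factors $y_0$. The $e_j$ are orthonormal and, up to a global phase,
\begin{equation}\label{eq:state}
\psi(x)=\sum_{j=0}^m\psi_j,\qquad\psi_j=a_je^{ijx}e_j,\qquad a_j=\sqrt{2^{-m}\tbinom mj}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:ceiling}}
By linearity $c_k=F(M_k)$. Write $B_\varphi=\sum_j\lambda_j\kb{v_j}{v_j}$ with an orthonormal basis $(v_j)$. By~\eqref{eq:basic},
\[
\mathrm{Re}(e^{i\varphi}c_k)=F(B_\varphi)=\sum_j\lambda_jF[v_j]\le\sum_j|\lambda_j|=\|B_\varphi\|_1 ,
\]
with equality when $\Phi$ is the identity and $O=\sum_j\operatorname{sgn}(\lambda_j)\kb{v_j}{v_j}$. Maximising over $\varphi\in[0,2\pi]$ gives both the
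bound and its attainment. For $k=m$, \eqref{eq:state} gives $M_m=2^{-m}\kb{e_m}{e_0}$, so the only non-zero eigenvalues of $B_\varphi$ are $\pm2^{-m-1}$,
with eigenvectors $e_0\pm e^{i\varphi}e_m$. Thus $c^*(m,m)=2^{-m}$.\qed

\subsection*{Proof of Theorem~\ref{thm:reup}}
Everything after the first upload now defines a map $F_x$, which satisfies~\eqref{eq:basic} at each $x$. For any vectors $u$ and $w$,
\[
4\,\mathrm{Re}\,F_x(\kb uw)=F_x[u+w]-F_x[u-w]\le2\|u\|^2+2\|w\|^2 .
\]
Multiplying $u$ by a phase, we obtain
\begin{equation}\label{eq:pair}
|F_x(\kb uw)|\le\tfrac12\big(\|u\|^2+\|w\|^2\big).
\end{equation}
Put $D=m(L-1)$ and $k=m-d$. Conjugation by one gate $R_Y(x)$ involves only the frequencies $0,\pm1$, and the channels are linear and independent of $x$.
So for a fixed matrix $X$, the function $F_x(X)$ is a trigonometric polynomial of degree at most $D$. It follows from~\eqref{eq:state} that
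\begin{equation}\label{eq:degree}
F_x(\kb{\psi_j}{\psi_l})\text{ contains the frequency }D+k\text{ only if }j-l\ge k .
\end{equation}
Such pairs have $j\ge m-d$ and $l\le d$. Take $u=\sum_{j\ge m-d}\psi_j$ and $w=\sum_{l\le d}\psi_l$. Then $f(x)$ and $F_x(\kb uw)$ have the same
coefficient at $D+k=mL-d$. Since $\|u\|^2=\|w\|^2=T(m,d)$, \eqref{eq:pair} bounds the second function, and hence each of its Fourier coefficients, by
$T(m,d)$.

For $d=0$ use the example of~\cite{sl}: with identity channels and $O=Z^{\otimes m}$ we have $f(x)=\cos^m(Lx)$ and $c_{mL}=2^{-m}$.\qed

\subsection*{No phase search and no ancilla (details)}
Let $k\ne0$. Conjugation by $R_Y(t)^{\otimes m}$ shifts $x$ by $t$, so it multiplies $M_k$ by $e^{ikt}$ and maps $B_0$ to $B_{kt}$. All the $B_\varphi$ are
thus unitarily equivalent. Since $B_\pi=-B_0$, the matrix $B_0$ has equally many positive and negative eigenvalues, and its kernel has even dimension. In
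the proof of Theorem~\ref{thm:ceiling} with $\varphi=0$, the values of $O$ on this kernel are free; choose half of them $+1$ and half $-1$. Then $O$ has
the same eigenvalues and multiplicities as $Z_1$, so $O=W^\dagger Z_1W$ for a unitary $W$ on the $m$ qubits.

\subsection*{Proof of the sharp constant}
Keep $D$ and $k=m-d\ge1$. The ratio $a_{j+1}/a_j=\sqrt{(m-j)/(j+1)}$ decreases with $j$, so $t_s=a_s/a_{s+k}$ increases for $0\le s\le d$. Put
$t_{-1}=0$ and
\[
u_r=\sum_{s=r}^d\psi_{s+k},\qquad w_r=\sum_{l=r}^d\frac{\psi_l}{t_l},\qquad\text{so that}\qquad\|u_r\|^2=\|w_r\|^2=\sum_{s=r}^da_{s+k}^2 .
\]
The telescoping sum familiar from single-pair matrices~\cite{gk} gives
\[
X(x):=\sum_{r=0}^d(t_r-t_{r-1})\kb{u_r}{w_r}=\sum_{s,l=0}^d\frac{t_{\min(s,l)}}{t_l}\,\kb{\psi_{s+k}}{\psi_l}.
\]
The pairs allowed by~\eqref{eq:degree} are $(j,l)=(s+k,l)$ with $0\le l\le s\le d$, and each has weight one in $X(x)$. Hence $f(x)$ and $F_x(X(x))$ have
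the same coefficient at $D+k$, and~\eqref{eq:pair} gives
\[
|c_{mL-d}|\le\sum_{r=0}^d(t_r-t_{r-1})\sum_{s=r}^da_{s+k}^2=\sum_{s=0}^da_sa_{s+k}=S(m,d).
\]

For attainment let $2d<m$, that is, $d<k$. Take an ancilla with basis $|0\rangle,\dots,|m\rangle$, and set $g_j=e_0\otimes|j\rangle$ for $j<k$ and
$g_j=e_m\otimes|j\rangle$ for $j\ge k$. After the first upload apply a unitary that sends each $e_j\otimes|0\rangle$ to $g_j$, and let all later channels
be the identity. Up to a global phase each upload multiplies $e_j$ by $e^{ijx}$, so the final state is
\[
\sum_{j<k}a_je^{ijx}g_j+\sum_{j\ge k}a_je^{i(j+D)x}g_j .
\]
The readout $O=\sum_{s=0}^d(\kb{g_s}{g_{s+k}}+\kb{g_{s+k}}{g_s})$ has norm one, because $d<k$ makes the pairs $\{s,s+k\}$ disjoint. It gives
$f(x)=2S(m,d)\cos((D+k)x)$.\qed

\subsection*{The time-reversal rule}
We recall the statement and the argument of~\cite[Theorem~1]{sl}. Let $\rho_x=\kb{\psi(x)}{\psi(x)}\otimes\rho_R$ and $f(x)=\Tr[O\,\Phi(\rho_x)]$. Let
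$A=(Y^{\otimes m}\otimes V_R)K$, with $V_R$ unitary and $K$ complex conjugation. Assume that conjugation by $V_RK$ fixes $\rho_R$, that conjugation by $A$
commutes with $\Phi$, and that $OA=\eta AO$ with $\eta=\pm1$. The rule says that $f(x+\pi)=\eta f(x)$, so that $c_k=0$ whenever $(-1)^k\ne\eta$.

The vector $R_Y(x)|0\rangle$ is real and $Y=iR_Y(\pi)$, so conjugation by $A$ carries $\rho_x$ to $\rho_{x+\pi}$. It therefore carries $O\,\Phi(\rho_x)$
to $\eta\,O\,\Phi(\rho_{x+\pi})$. Conjugation by an antiunitary replaces a trace by its complex conjugate, and $f(x)$ is real, so the two traces are
equal.\qed

\end{document}
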